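# When subspace projection regularization matches the posterior covariance up to a constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace projection regularization (SPR) solves a Gaussian linear inverse problem by stopping the generalized Golub–Kahan iteration early. We ask when its error covariance is at most a constant multiple of the posterior covariance. This means order optimality in all quadratic losses at once, including the Euclidean error when the prior and the forward matrix do not commute. We work in exact arithmetic, with the unknown drawn from the prior. For a randomized stopping rule that uses the prior scale, we prove a nonasymptotic bound on the error covariance for arbitrary spectra. Under a regularity condition on the spectral gaps, the bound is a constant for exponentially decaying generalized singular values and for $\gamma_i=i^{-\alpha}$ with $\alpha\ge1$. The threshold $\alpha=1$ is sharp. For $1/2<\alpha<1$ and polynomially large rank, there is a quadratic loss in which every iterate loses the factor $L^{(1-\alpha)/(1+\alpha)}$ up to logarithms, where $L$ is the number of modes above the noise level. This matches our upper bound. Minimizing the normal-equation residual over the same subspaces removes the loss for all $\alpha>1/2$, in every seminorm.

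**Keywords:** Bayesian inverse problem · subspace projection regularization · generalized Golub–Kahan bidiagonalization · posterior covariance · early stopping

## 1 Introduction

Many reconstruction tasks in imaging and data assimilation lead to the model
$$b=Ax+\epsilon,\qquad \epsilon\sim\mathcal N(0,M),\qquad x\sim\mathcal N(0,\lambda^{-1}N),\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, the matrices $M$ and $N$ are positive definite, and $x$ and $\epsilon$ are independent. The posterior is Gaussian. Its mean is the Tikhonov, or MAP, solution $x_\lambda$, and its covariance is $\Gamma=(A^\top M^{-1}A+\lambda N^{-1})^{-1}$. Every estimator $\hat x$ satisfies
$$\operatorname{Err}(\hat x):=\mathbb E\,(\hat x-x)(\hat x-x)^\top\succeq\Gamma=\operatorname{Err}(x_\lambda).$$

For large problems one works in Krylov subspaces that incorporate the prior [3, 5]. Put $A^*=NA^\top M^{-1}$. The generalized Golub–Kahan bidiagonalization (gen-GKB) generates the subspaces $\mathcal S_k=\operatorname{span}\{(A^*A)^jA^*b\}_{j<k}$ and bidiagonal matrices $B_k$. The SPR algorithm of Li [15] computes
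$$x_k=\operatorname*{argmin}_{v\in\mathcal S_k}\|Av-b\|_{M^{-1}}$$
and regularizes by stopping early. Li derives its filter factors, studies $\mathcal S_k$ for exponentially decaying spectra, and observes Euclidean errors close to those of Tikhonov regularization.

The iteration, however, does not see the Euclidean norm. For any invertible $Z$, the choice $M=I$, $N=ZZ^\top$, $A=\operatorname{diag}(\gamma_i)Z^{-1}$ gives the same iteration in the coordinates $Z^{-1}x$. In those coordinates the Euclidean error is an arbitrary positive definite quadratic form. A Euclidean guarantee that depends only on the $\gamma_i$ therefore amounts to
$$\operatorname{Err}(\hat x)\preceq C\,\Gamma.\tag{1.2}$$
Inequality (1.2) also controls the error in each pixel and in every other linear functional.

For gradient flow, whose filter is deterministic, (1.2) follows from the scalar inequalities in [1]. Krylov filter factors depend on the data and oscillate around one [2]. The theory of Nemirovskii [16] and Hanke [8] bounds the total size of these oscillations through the residual. Hucker and Reiß [10] extend it to white noise and obtain minimax rates. Hucker, Reiß and Stark [11] compare the prediction risk with that of ridge regression, up to a constant depending on the spectrum. These results concern norms tied to the operator that generates the subspaces, and they do not show how the error is distributed over directions. Spantini et al. [19] find optimal low-rank linear approximations of $x_\lambda$ in one such norm. Jia [12] separates moderately from mildly ill-posed problems in terms of the low-rank approximations and Ritz values of LSQR. We know of no earlier proof or disproof of (1.2) for an early-stopped Krylov method.

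We also consider the generalized LSMR iterates [5, 6],
$$\tilde x_k=\operatorname*{argmin}_{v\in\mathcal S_k}\|A^*(Av-b)\|_{N^{-1}}.$$
Under (1.1) and in exact arithmetic, our contributions are the following.

- We give a randomized stopping rule that uses $\lambda$ and the bidiagonal entries. We bound its error covariance for every spectrum, with an absolute constant (Theorem 4.1).
- Under a gap condition covering exponential decay and $\gamma_i=i^{-\alpha}$ with $\alpha\ge1$, SPR satisfies (1.2) uniformly in $\lambda$ and in the dimensions (Theorem 4.2). For these power laws, small $\lambda$ and sufficiently large rank, a rule that does not use $\lambda$ is order optimal in probability (Theorem 4.4).
- For $\gamma_i=i^{-\alpha}$ with $1/2<\alpha<1$, no choice of an SPR iterate satisfies (1.2) uniformly. For polynomially large rank we determine the worst loss up to logarithms (Theorems 4.2 and 5.1).
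- Under a gap condition covering all $\alpha>1/2$, the stopped LSMR iterate matches $x_\lambda$ up to a constant in every seminorm, including the maximum norm and total variation (Theorem 4.3).

Section 2 expresses the error through the generalized singular value decomposition (GSVD). Section 3 presents the stopping rule. Section 4 proves the upper bounds, Section 5 proves the lower bound, and Section 6 concludes.

## 2 Analyzing the error by GSVD

Write $M^{-1}=L_M^\top L_M$ and $r=\operatorname{rank}A$. The GSVD provides an $N^{-1}$-orthonormal basis $z_1,\dots,z_n$, orthonormal vectors $u_1,\dots,u_r$ and values $\gamma_1\ge\dots\ge\gamma_r>0$ with $L_MAz_i=\gamma_iu_i$. For $i>r$ we have $Az_i=0$ and set $\gamma_i=0$. Put
$$s_i=\gamma_i^2/\lambda,\qquad \omega_i=\sqrt{s_i},\qquad \hat z_i=(\lambda+\gamma_i^2)^{-1/2}z_i.$$
Then $\Gamma=\sum_i\hat z_i\hat z_i^\top$, and
$$d_i:=u_i^\top L_Mb=\sqrt{1+s_i}\,g_i\qquad(i\le r),$$
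where the $g_i$ are independent standard normal variables. The vector $x-x_\lambda\sim\mathcal N(0,\Gamma)$ is independent of $b$.

We treat the two methods together, writing $\mu=0$ for SPR and $\mu=1$ for LSMR. The $k$-th iterate is $\sum_{i\le r}(1-R_k(s_i))d_iz_i/\gamma_i$, where $R_k$ is a polynomial of degree $k$ with $R_k(0)=1$. By the normal equations, $R_k$ is orthogonal to all polynomials of lower degree with respect to
$$\sigma=\sum_{i\le r}s_i^{1+\mu}(1+s_i)g_i^2\,\delta_{s_i}.$$
Almost surely the iteration ends at $k=\bar r$, the number of distinct positive $\gamma_i$, and $R_{\bar r}(s_i)=0$ for $i\le r$. The difference between the $k$-th iterate and $x_\lambda$ is
$$\sum_{i\le r}e_k(s_i)\,g_i\hat z_i,\qquad e_k(s)=\frac{1-(1+s)R_k(s)}{\sqrt s}.\tag{2.1}$$

If $\lambda\le\gamma_r^2$, then (2.1) gives $\operatorname{Err}(x_{\bar r})\preceq2\Gamma$, and no regularization is needed. **From now on we assume $\lambda>\gamma_r^2$**, that is, $s_r<1$.

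The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless we indicate otherwise. We write $\|Y\|_{L^q}=(\mathbb E|Y|^q)^{1/q}$, and $\|v\|_W^2=v^\top Wv$ for $W\succeq0$.

## 3 Early stopping based on Ritz values

Let $\zeta_1^{(k)}<\dots<\zeta_k^{(k)}$ be the zeros of $R_k$. For SPR, the numbers $\lambda\zeta_j^{(k)}$ are the squared singular values of $B_k$. For LSMR they are the harmonic Ritz values. Define
$$\tau_k=\min_{j\le k}\frac{\zeta_j^{(k)}}{j^2},\qquad t_k=\sum_{j\le k}\frac1{\zeta_j^{(k)}}\le\frac2{\tau_k},$$
with $\tau_0=\infty$ and $t_0=0$. By interlacing, $\tau_k$ decreases and $t_k$ increases with $k$. The product formula for $\sinh$ gives
$$|R_j(z^2)|\le e^{\pi|z|/\sqrt{\tau_k}}\qquad(j\le k,\ z\in\mathbb C).\tag{3.1}$$

For $k<\bar r$ let
$$m_k=\Big(\int R_k^2\,d\sigma\Big)^{-1},\qquad\Theta_k=\Big(\sum_{j\le k}m_j\Big)^{-1}.$$
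For SPR, $m_k=\lambda\|A^*(b-Ax_k)\|_{N^{-1}}^{-2}$, which the LSQR recurrences supply [18]. For LSMR, $m_k=\lambda^2\|AA^*(b-A\tilde x_k)\|_{M^{-1}}^{-2}$.

**Algorithm 3.1.**

1. Run gen-GKB until $\tau_k<1$ for the first time, and let $K=k-1$.
2. Draw $\hat k\in\{0,\dots,K\}$ with probabilities $m_j\Theta_K$.
3. Return the iterate with index $\hat k$, denoted by $\hat x$.

Since $s_r<1$, we have $K<\bar r$. For SPR, step 1 continues as long as the $j$-th smallest singular value of $B_k$ is at least $j\sqrt\lambda$ for every $j$. Only one candidate has to be stored: replace it at step $j$ with probability $m_j\Theta_j$.

Returning a random iterate is a familiar device in optimization [7]. Our weights are chosen to produce a Christoffel function [17]. Indeed, the polynomials $\sqrt{m_j}R_j$ are orthonormal, so
$$\sum_{j\le k}m_j|R_j(z)|^2=\max\Big\{|p(z)|^2:\ \deg p\le k,\ \int|p|^2d\sigma=1\Big\}.\tag{3.2}$$
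In particular, $\Theta_k$ is the minimum of $\int p^2d\sigma$ over $\deg p\le k$ and $p(0)=1$. It is attained at $p=\Theta_k\sum_{j\le k}m_jR_j$.

The upper bound in the next lemma extends a sign argument of Nemirovskii [16] from one zero to a group of zeros.

**Lemma 3.1.** *For $0\le k<\bar r$,*
$$\tfrac14\,\sigma\big([0,1/(2t_k)]\big)\le\Theta_k\le C\int(1+s/\tau_{k+1})^{-4}\,d\sigma(s).$$

*Proof.* For $j\le k$ and $0\le s\le1/(2t_k)$ we have $R_j(s)\ge1-t_js\ge1/2$. The minimizer is a convex combination of the $R_j$, which gives the lower bound.

Choose $J$ with $\zeta:=\zeta_J^{(k+1)}=J^2\tau_{k+1}$. Factor $R_{k+1}=PQ$, where $P$ carries the $J$ smallest zeros $\zeta_1,\dots,\zeta_J$ and $Q(0)=1$. Then $|Q|\le1$ on $[0,2\zeta]$.

Let $\deg p<J$ and $p(0)=1$, and put $F(s)=p(s)^2(s-\zeta)$. Let $l_1,\dots,l_J$ be the Lagrange basis at the zeros of $P$. Then $F-\sum_jF(\zeta_j)l_j^2=Pq$ with $\deg q<J$. Since $\deg(qQ)\le k$, orthogonality gives
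$$\int FQ^2\,d\sigma=\sum_jF(\zeta_j)\int l_j^2Q^2\,d\sigma\le0.$$
As $\deg(pQ)\le k$, it follows that
$$\Theta_k\le\int p^2Q^2\,d\sigma\le\int p^2Q^2\,(2-s/\zeta)\,d\sigma\le2\int_{[0,2\zeta]}p^2\,d\sigma.$$
Take $J'=2\lfloor(J-1)/4\rfloor+1\ge J/4$ and define
$$p(2\zeta\sin^2\phi)=\Big(\frac{\sin J'\phi}{J'\sin\phi}\Big)^4.$$
This polynomial has degree less than $J$ and satisfies $|p(s)|\le\min\{1,(32\tau_{k+1}/s)^2\}$ on $[0,2\zeta]$. ∎

Define
$$\mathcal D=\sum_{i\le r}\frac{s_i}{(1+s_i)^2},$$
the effective number of modes near the noise level. Since $\tau_{K+1}<1$, Lemma 3.1 gives $\Theta_K\le C\sum_is_i(1+s_i)^{-2}g_i^2$ for both values of $\mu$. Therefore
$$\|\Theta_K\|_{L^4}\le C\,\mathcal D.\tag{3.3}$$

## 4 Regularization properties in arbitrary norms

### 4.1 Local estimates

We must show that the residual polynomials cannot concentrate on a few generalized singular values. The first lemma is a local sampling inequality in the spirit of Plancherel and Pólya.

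**Lemma 4.1.** *There are absolute constants $c_0\in(0,1/4]$ and $C$ with the following property. Let $T\ge2$, let $F$ be entire with $|F(z)|\le He^{\pi(|z|+T)}$, and put $B=\max_{|z|\le2}|F(z)|$. Then at least one of the following holds:*

*(i) $B\le CHe^{-T}$;*

*(ii) $|F(v)|\ge B(1+|v|)^2/C$ on some interval of length $2c_0$ contained in $[-T/2,T/2]$.*

*Alternative (ii) holds for every polynomial of degree at most $T/13$.*

*Proof.* Assume $F\ne0$. Put
$$G(z)=F(z)e^{-100z^2/T},\qquad U=\sup_{v\in\mathbb R}\frac{|G(v)|}{1+v^2},\qquad U'=\max\{U,He^{-T}\}.$$
For $|\operatorname{Im}z|\le T$ we have $|G(z)|\le U'e^{CT}$. Apply the three lines theorem to $G(z)/(z\pm\mathrm i)^2$ on the strips $0\le\pm\operatorname{Im}z\le T$. It gives
$$|G(z)|\le CU'(1+|z|^2)\qquad(|\operatorname{Im}z|\le2).$$
Hence $B\le CU'$. By Cauchy's estimate, $G(v)/(1+v^2)$ is Lipschitz on $\mathbb R$ with constant $CU'$.

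If $U\le He^{-T}$, then (i) holds. Otherwise $U'=U$. Since $|G(v)|\le He^{-T}$ for $|v|\ge T/4$, the supremum is attained at a point $v_*$ with $|v_*|<T/4$. For a small absolute $c_0$ and $|v-v_*|\le c_0$ we get $|F(v)|\ge|G(v)|\ge U(1+v^2)/2$, which gives (ii).

For a polynomial of degree at most $T/13$, take $H=\max_{|v|\le T/20}|F(v)|$. The Bernstein–Walsh inequality gives $|F(z)|\le H(1+40|z|/T)^{T/13}\le He^{\pi|z|}$. Moreover, $U\ge He^{-T/4}/(1+T^2/400)>He^{-T}$, so the second case applies. ∎

Let $h(\omega)$ be the length of the longest open subinterval of $[\omega/2,3\omega/2]$ that contains no $\omega_i$. Put $c_1=c_0/40$.

**Lemma 4.2.** *Let $\kappa\ge1$, $\omega\ge2$ and $\kappa h(\omega)\le c_1$. There is a random variable $V$ with $\|V\|_{L^4}\le C\kappa h(\omega)$ such that, for every $k<\bar r$ with $\tau_k\ge\kappa^{-2}$,*
$$\Theta_k\sum_{j\le k}m_j\sup_{|v-\omega|\le1/\kappa}R_j(v^2)^2\le C\big(e^{-2\omega}+\omega^{-4-2\mu}\,V\Theta_k\big).$$

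*Proof.* Consider the cells $I_l=\omega+\kappa^{-1}[lc_0,(l+1)c_0)$, $l\in\mathbb Z$, that lie in $[\omega/2,3\omega/2]$. Put
$$Q_l=\sum_{\omega_i\in I_l}g_i^2,\qquad V=\sum_l(1+|l|)^{-4}Q_l^{-1}.$$
Each $Q_l$ is chi-squared with $f\ge c_0/(2\kappa h(\omega))\ge20$ degrees of freedom. Hence $\mathbb EQ_l^{-4}=\prod_{j=1}^4(f-2j)^{-1}\le(2/f)^4$, which gives the bound on $V$.

Let $\deg p\le k$ and $\int|p|^2d\sigma=1$. By (3.1) and (3.2), Lemma 4.1 applies to $F(z)=p((\omega+z/\kappa)^2)$ with $T=\kappa\omega$ and $H=\Theta_k^{-1/2}$. In case (i), $B^2\le Ce^{-2\omega}/\Theta_k$. In case (ii), the interval covers one of the cells $I_l$, and so
$$1\ge cB^2(1+|l|)^4\omega^{4+2\mu}Q_l.$$
Thus $B^2\le C(e^{-2\omega}/\Theta_k+\omega^{-4-2\mu}V)$ in both cases.

By (3.2), the same bound holds for $\sum_{j\le k}m_j|R_j(z^2)|^2$ on the disc $|z-\omega|\le2/\kappa$. By the sub-mean value inequality, each supremum in the statement is at most four times the mean of $|R_j(z^2)|^2$ over this disc. ∎

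### 4.2 The error covariance

The next lemma allows a general horizon, which we need in Section 4.4.

**Lemma 4.3.** *Let an index $K'<\bar r$ and an event $\mathcal E$ depend only on $g_1^2,\dots,g_r^2$. Suppose that $\tau_{K'}\ge\kappa^{-2}$ on $\mathcal E$, where $\kappa\ge1$. Let $\hat x$ be obtained from steps 2 and 3 of Algorithm 3.1 with $K'$ in place of $K$. Then*
$$\mathbb E\big[1_{\mathcal E}(\hat x-x)(\hat x-x)^\top\big]=\sum_{i=1}^n\rho_i\,\hat z_i\hat z_i^\top,$$
*where $\rho_i\le C_\kappa$ if $\omega_i<2$, and otherwise*
$$\rho_i\le C_\kappa\Big(1+\|1_{\mathcal E}\Theta_{K'}\|_{L^4}\,\frac{\min\{1,h(\omega_i)\}}{s_i^{1+\mu}}\Big).$$

*Proof.* Conditionally on $(g_i^2)_i$ and $\hat k$, the signs of the $g_i$ are independent and uniform. Also, $x-x_\lambda$ is independent of $(b,\hat k)$. By (2.1) all cross terms vanish, and
$$\rho_i=\mathbb P(\mathcal E)+\mathbb E[1_{\mathcal E}\,e_{\hat k}(s_i)^2g_i^2],$$
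where the second term is absent for $i>r$.

On $\mathcal E$, the bound (3.1), the normalization $R_{\hat k}(0)=1$ and Cauchy's estimate give the first inequality in
$$|e_{\hat k}(s)|\le C_\kappa\quad(s\le4),\qquad|e_{\hat k}(s)|\le1+2\sqrt s\,|R_{\hat k}(s)|\quad(s\ge4).\tag{4.1}$$
The second follows from the definition of $e_{\hat k}$. It remains to estimate $\mathbb E[1_{\mathcal E}s_iR_{\hat k}(s_i)^2g_i^2]$ for $\omega_i\ge2$.

By (3.2), $\sum_{j\le K'}m_jR_j(s_i)^2\le1/\sigma(\{s_i\})$. Hence
$$\mathbb E\big[s_iR_{\hat k}(s_i)^2g_i^2\mid b\big]\le\Theta_{K'}\,s_i^{-1-\mu}.\tag{4.2}$$
This proves the claim when $\kappa h(\omega_i)>c_1$. Otherwise Lemma 4.2 bounds the left side of (4.2), on $\mathcal E$, by $Cg_i^2(1+s_i^{-1-\mu}V\Theta_{K'})$. Hölder's inequality completes the proof. ∎

**Theorem 4.1.** *For arbitrary $A,M,N$ and $\lambda>\gamma_r^2$, the output of Algorithm 3.1 satisfies $\operatorname{Err}(\hat x)=\sum_i\rho_i\hat z_i\hat z_i^\top$. Here $1\le\rho_i\le C$ if $\omega_i<2$, and otherwise*
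$$1\le\rho_i\le C\Big(1+\frac{\mathcal D\,\min\{1,h(\omega_i)\}}{s_i^{1+\mu}}\Big).$$
*The constant $C$ is absolute.*

*Proof.* Apply Lemma 4.3 with $K'=K$, $\kappa=1$ and the sure event, and use (3.3). ∎

To interpret this bound, let $\delta_0=1$ and let $\delta_i=1-\gamma_{i+1}/\gamma_i$ be the relative gaps. For $\alpha>1/2$ and $D\ge1$, consider the condition
$$D^{-1}\le\frac{\delta_i}{\delta_j}\le D\Big(\frac{\gamma_{i+1}}{\gamma_j}\Big)^{1/\alpha}\qquad(0\le i<j<r).\tag{G$_\alpha$}$$
It becomes weaker as $\alpha$ decreases. In each of the following cases it holds with $D$ independent of $r$.

- For $\gamma_i=i^{-\alpha}$ we have $\delta_i\asymp1/(i+1)$, so (G$_\alpha$) holds.
- For $\gamma_i=\exp(-ci^\theta)$ with $\theta>0$ we have $\delta_i\asymp\min\{1,(i+1)^{\theta-1}\}$, so (G$_1$) holds.
- If $\gamma_{i+1}/\gamma_i\le q<1$ for all $i$, then (G$_1$) holds.

**Lemma 4.4.** *Under (G$_\alpha$), every $i$ with $\omega_i\ge2$ satisfies $h(\omega_i)\le CD\,\delta_i\omega_i$ and $\mathcal D\delta_i\le C_\alpha D\,\omega_i^{1/\alpha}$.*

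*Proof.* Since $\omega_r<1$, an empty subinterval of $[\omega_i/2,3\omega_i/2]$ lies in some $(\omega_{j+1},\omega_j)$ with $0\le j<r$, where $\omega_0=\infty$. Its length is at most $\frac32\omega_i\delta_j$. If $j\ge i$, then $\delta_j\le D\delta_i$. If $j<i$, then $\omega_{j+1}\le\frac32\omega_i$, so $\delta_j\le3D\delta_i$.

Put $\delta_r=\delta_{r-1}$. We have $\delta_j\le1$, and $\delta_j\le\log(\omega_j/\omega_{j+1})$ for $j<r$. So the $\delta_j$ with $\omega_j$ in one dyadic interval sum to at most $2$. Consequently
$$\sum_{j=1}^r\delta_j\min\{\omega_j,\omega_j^{-1}\}^{2-1/\alpha}\le C_\alpha.\tag{4.3}$$
By (G$_\alpha$), $\delta_i\le D\omega_i^{1/\alpha}\delta_j\max\{1,\omega_j^{-1/\alpha}\}$ for all $1\le j\le r$. Multiply by $s_j/(1+s_j)^2$, sum over $j$ and use (4.3). ∎

**Theorem 4.2.** *Let $\hat x$ be the SPR iterate returned by Algorithm 3.1.*

*(a) Under (G$_1$), $\operatorname{Err}(\hat x)\preceq C_D\Gamma$. In particular, for every $W\succeq0$,*
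$$\mathbb E\min_k\|x_k-x\|_W^2\le\mathbb E\|\hat x-x\|_W^2\le C_D\,\mathbb E\|x_\lambda-x\|_W^2.$$

*(b) Under (G$_\alpha$) with $1/2<\alpha<1$,*
$$\operatorname{Err}(\hat x)\preceq C_{\alpha,D}\big(1+\mathcal D^{(1-\alpha)/(1+\alpha)}\big)\Gamma.$$

*Proof.* For $1/2<\alpha\le1$ and $\omega_i\ge2$, Lemma 4.4 gives
$$\frac{\mathcal D\min\{1,h(\omega_i)\}}{s_i}\le C_{\alpha,D}\min\{\mathcal D\omega_i^{-2},\,\omega_i^{1/\alpha-1}\}\le C_{\alpha,D}\,\mathcal D^{(1-\alpha)/(1+\alpha)}.$$
Now apply Theorem 4.1. ∎

With $W=I$, part (a) proves that SPR has the Euclidean accuracy of the MAP estimator up to a constant. It makes no assumption on the vectors $z_i$.

### 4.3 General seminorms

**Theorem 4.3.** *Let $\hat x$ be returned by Algorithm 3.1 in one of the following settings:*

*(a) LSMR is used and (G$_\alpha$) holds for some $\alpha>1/2$;*

*(b) SPR is used and $\gamma_{i+1}/\gamma_i\le q<1$ for all $i<r$.*

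*Then every seminorm $\|\cdot\|$ on $\mathbb R^n$ satisfies*
$$\mathbb E\|\hat x-x\|^2\le C\,\mathbb E\|x_\lambda-x\|^2,$$
*where $C$ depends only on $(\alpha,D)$ in case (a) and only on $q$ in case (b).*

*Proof.* Split the indices with $\omega_i\ge2$ into two sets. In case (a), $\mathcal I$ contains those with $h(\omega_i)\le c_1$. In case (b), $\mathcal I$ is empty. In both cases $\mathcal J$ contains the rest. By (4.1), $|e_{\hat k}(s_i)g_i|\le U|g_i|+U'$ for all $i\le r$, where
$$U=C+2\max_{i\in\mathcal I}\omega_i|R_{\hat k}(s_i)|,\qquad U'=2\max_{i\in\mathcal J}\omega_i|R_{\hat k}(s_i)g_i|.$$

In case (a), choose a maximal $1$-separated subset $\Omega$ of $\{\omega_i:i\in\mathcal I\}$. Lemma 4.2 with $\kappa=1$, the bound (3.3) and Lemma 4.4 give
$$\big\|\mathbb E[U^2\mid b]\big\|_{L^2}\le C+C\sum_{\omega\in\Omega}\big(\omega^2e^{-2\omega}+\omega^{1/\alpha-3}\big)\le C.$$
For $i\in\mathcal J$, Lemma 4.4 gives $\delta_i\omega_i\ge c$. So (4.2), (3.3) and (4.3) yield
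$$\mathbb EU'^2\le C\sum_{i\in\mathcal J}\mathcal D\omega_i^{-4}\le C\sum_{i\in\mathcal J}\delta_i\omega_i^{1/\alpha-2}\le C.$$
In case (b), $U$ is constant and $\mathbb EU'^2\le C\mathcal D\sum_{i\in\mathcal J}\omega_i^{-2}\le C$.

Let $G=\sum_{i\le r}g_i\hat z_i$, and let $\eta_i$ be independent random signs. We use three standard facts [14, Chapters 3 and 4]:

- $\mathbb E\|\sum\eta_ia_i\hat z_i\|^2$ is nondecreasing in each $|a_i|$;
- $\mathbb E\|\sum\eta_i\hat z_i\|^2\le\frac\pi2\mathbb E\|G\|^2$;
- $(\mathbb E\|G\|^4)^{1/2}\le C\,\mathbb E\|G\|^2$.

Apply the first fact to (2.1), conditionally on $(g_i^2)_i$ and $\hat k$. The other two and the Cauchy–Schwarz inequality then give
$$\mathbb E\|\hat x-x_\lambda\|^2\le2\,\mathbb E\big[U^2\|G\|^2\big]+\pi\,\mathbb EU'^2\;\mathbb E\|G\|^2\le C\,\mathbb E\|G\|^2.$$
Finally, $\mathbb E\|G\|^2\le\mathbb E\|x_\lambda-x\|^2$ by Jensen's inequality. ∎

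**Remark 4.1.** By convexity, the bounds of Theorems 4.2 and 4.3 also hold for the average of the iterates with weights $m_j\Theta_K$, which involves no randomization. For SPR this average equals $\tilde x_K$, by the observation following (3.2).

### 4.4 Unknown prior scale

For SPR, the quantities $\lambda\tau_k$ and $\Theta_k/\tau_k$ can be computed without knowing $\lambda$. Let $K'$ minimize $\Theta_k/\tau_k$ over the indices $1\le k<\bar r$ with $\lambda\tau_k\ge4\gamma_{\lfloor r/2\rfloor}^2$. If there is no such index, put $K'=0$. This choice is in the spirit of the Hanke–Raus rule [9].

**Theorem 4.4.** *Let $\gamma_i=i^{-\alpha}$ with $\alpha\ge1$. Let $\hat x$ be the SPR iterate obtained from steps 2 and 3 of Algorithm 3.1 with $K'$ in place of $K$. For every $\varepsilon>0$ there are $C$ and $\lambda_0>0$, depending only on $\alpha$ and $\varepsilon$, such that*
$$\mathbb P\big(\|\hat x-x\|_W^2\le C\operatorname{tr}(W\Gamma)\big)\ge1-\varepsilon$$
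*for each $W\succeq0$, whenever $4\gamma_{\lfloor r/2\rfloor}^2\le\lambda\le\lambda_0$.*

*Proof.* Constants may depend on $\alpha$ and $\varepsilon$. Put $a=1/(2\alpha)$ and $L=\lambda^{-a}$, so that $s_i=(L/i)^{2\alpha}$ and $\mathcal D\le CL$. Let $\mathcal E$ be the event on which
$$K\ge1,\qquad\Theta_K\le CL,\qquad\sum_{i=j}^{2j}g_i^2\ge cj\quad\text{for all }j\le r/2.$$
The first condition is equivalent to $\int(s-1)\,d\sigma\ge0$. Its probability tends to one as $\lambda\to0$, because $s_1=L^{2\alpha}$ and $\mathbb E\,\sigma([0,1])\le CL$. The other two conditions are handled by (3.3) and the strong law of large numbers. So $\mathbb P(\mathcal E)\ge1-\varepsilon/2$ for suitable constants.

For $k$ in the search range, let $j$ be the first index with $s_j\le\tau_k/4$. Then $2\le j\le r/2$ and $j\asymp L\tau_k^{-a}$. Moreover, $s_i\asymp\tau_k$ for $j\le i\le2j$. On $\mathcal E$, Lemma 3.1 therefore gives
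$$\Theta_k/\tau_k\ge cL\big(\tau_k^{-a}+\tau_k^{1-a}\big).$$
On $\mathcal E$ the index $K$ lies in the search range, and $\Theta_K/\tau_K\le CL$. Hence $c\le\tau_{K'}\le C$ and $\Theta_{K'}\le CL$.

For $\omega_i\ge2$, Lemma 4.4 gives $Lh(\omega_i)/s_i\le C\omega_i^{1/\alpha-1}\le C$. By Lemma 4.3, $\mathbb E[1_{\mathcal E}\|\hat x-x\|_W^2]\le C\operatorname{tr}(W\Gamma)$. Markov's inequality completes the proof. ∎

## 5 A lower bound for mildly ill-posed problems

We now show that the loss in Theorem 4.2(b) is shared by all SPR iterates. In this section $\mu=0$ and $\gamma_i=i^{-\alpha}$ with $1/2<\alpha<1$. Put
$$a=\frac1{2\alpha}\in(\tfrac12,1),\qquad L=\lambda^{-a},\qquad\ell=\log L.$$
We assume $L^2\le r\le L^\kappa$ for a fixed $\kappa\ge2$, and that $L$ is large. Constants may depend on $\alpha$ and $\kappa$.

Let $\epsilon_i=u_i^\top L_M\epsilon$. Let $\mathcal E$ be the event that, for every set $I\subset\{1,\dots,r\}$ of consecutive indices,
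$$\Big|\sum_{i\in I}(g_i^2-1)\Big|+\Big|\sum_{i\in I}(\epsilon_i^2-1)\Big|\le C\big(\sqrt{|I|\ell}+\ell\big).\tag{5.1}$$
Bernstein's inequality and a union bound give $\mathbb P(\mathcal E)\ge1-1/L$.

We bound the weighted residual
$$X_k=\sum_{i\le r}\frac{R_k(s_i)^2d_i^2}{i}$$
from below. For $k\ge1$ set
$$T=26k,\qquad\nu=C_2\ell\,T^{1+2a},\qquad\beta=(L/\nu)^{2\alpha},$$
where $C_2\ge1$ is a large constant. The proof rests on identity (5.3) below. It is a discrete analogue of the loop equations of random matrix theory [13] and of the ladder relations for orthogonal polynomials [4].

**Lemma 5.1.** *There is $c_2>0$ such that, on $\mathcal E$, every $k\ge1$ with $\nu\le c_2r$ satisfies*
$$\beta t_k\ge\ell^{-C},\qquad X_k\ge\ell^{-C}(1+\beta)k^{2a-1}.$$

*Proof.* Use the variables $y=s/\beta$ and $v=\sqrt y$. The nodes become $v_i=(\nu/i)^\alpha$ and $y_i=v_i^2$. Write $R(y)=R_k(\beta y)$, with zeros $\xi_1,\dots,\xi_k$, and put $P(v)=R(v^2)$. Up to a constant factor, $\sigma$ becomes
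$$\bar\sigma=\frac1\nu\sum_iy_i(1+\beta y_i)g_i^2\,\delta_{y_i}.$$
We compare it with the density $w(y)=ay^{-a}(1+\beta y)$. Put $t=\beta t_k=\sum_j1/\xi_j$ and $S=\max\{1,1/t\}$.

*Step 1: local maxima of $P$.* Consider the cells $I_j=(jc_0,(j+1)c_0]$ contained in $[0,2T]$. For $j\ge1$ and small $c_2$, the number of nodes $v_i$ in $I_j$ is of order $\nu j^{-1-2a}\ge cC_2\ell$. The upper half of $I_0$ contains of order $\nu$ nodes. For large $C_2$, (5.1) shows that the sum of $g_i^2$ over each of these sets is at least half its number of nodes. Since $1/i=v_i^{2a}/\nu$, we get
$$X_k\ge c\sum_j\psi_j\inf_{I_j}P^2,\qquad\psi_j=(1+j)^{-1}+\beta(1+j).$$

For $0\le jc_0\le T$ let $H_j=\max_{|z-jc_0|\le2}|P(z)|$. The polynomial $P$ is even and has degree $T/13$, so Lemma 4.1 gives
$$H_j^2\le C\sum_l(1+|j-l|)^{-4}\inf_{I_l}P^2.$$
Since $\psi_j\le(1+|j-l|)\psi_l$, it follows that
$$\sum_j\psi_jH_j^2\le CX_k.\tag{5.2}$$

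*Step 2: a lower bound for the discrete sum.* Write $f[y,\xi]=(f(y)-f(\xi))/(y-\xi)$. Orthogonality gives $\int R^2/(y-\xi_j)\,d\bar\sigma=0$ for each $j$. Also, $R'/R=\sum_j1/(y-\xi_j)$. Hence, for every smooth $f$,
$$\int fRR'\,d\bar\sigma=\int R^2\sum_jf[y,\xi_j]\,d\bar\sigma.\tag{5.3}$$

Fix a smooth function $\chi_0$ with values in $[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1,\infty)$. Put $\chi(y)=\chi_0(y/T^2)$. Take $f=f_0-f_1$, where $f_0(y)=y/(y+S)$ and $f_1=(1-\chi)f_0$. Because $S\ge1/t$ and $t\xi_j\ge1$,
$$\sum_jf_0[y,\xi_j]=\frac1{y+S}\sum_j\frac S{S+\xi_j}\ge\frac1{y+S}\sum_j\frac1{2t\xi_j}=\frac1{2(y+S)}.$$
We have $0\le f_1\le1$ and $|f_1'(y)|\le C/(T^2+y)$. So $|f_1[y,\xi]|\le C/(T^2+y)$ for all $\xi>0$. Finally, $y^{1-a}/(T^2+y)\le T^{-2a}$ gives $\int R^2(T^2+y)^{-1}d\bar\sigma\le T^{-2a}X_k$. Therefore (5.3) implies
$$\int\Phi\,d\bar\sigma\ge-CT^{1-2a}X_k,\qquad\Phi(y):=\chi(y)\,\frac{yRR'-R^2/2}{y+S}.\tag{5.4}$$

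*Step 3: an upper bound for the integral.* Since $w'\ge-aw/y$, we have $(f_0w)'\ge-aw/(y+S)$. Integration by parts gives
$$\int_0^\infty\Phi w\,dy\le-\frac{1-a}2\int_0^\infty\frac{\chi R^2w}{y+S}\,dy+\frac12\int_0^\infty|\chi'|R^2w\,dy.$$
By (5.2), the last term is at most $CT^{-2a}X_k$.

By Lemma 4.1, $P(v)^2\ge cH_0^2(1+v)^4$ on an interval of length $c_0/2$ in $[c_0/2,T/2]$. On this interval $\chi(v^2)=1$, $y+S\le S(1+v)^2$ and $w\,dy\ge c\psi_0(1+v)^{-1}dv$. Hence
$$\int_0^\infty\Phi w\,dy\le-c\,\psi_0H_0^2/S+CT^{-2a}X_k.\tag{5.5}$$

*Step 4: comparison.* The left sides of (5.4) and (5.5) are the integrals of
$$\Psi(v)=\chi(v^2)\,\frac{v^2}{v^2+S}\,(1+\beta v^2)\,\frac{vPP'-P^2}2$$
against the measures $\nu^{-1}\sum_ig_i^2\delta_{v_i}$ and $2av^{-1-2a}dv$. We compare them on three ranges.

- On $I_j$ with $j\ge1$, Cauchy's estimates give $|\Psi|+|\Psi'|\le Cj^2\psi_jH_j^2$. By (5.1), the two measures of any subinterval differ by at most $C\sqrt{\ell/\nu}\,j^{-1/2-a}$. Integration by parts shows that the integrals differ by at most $C\sqrt{\ell/\nu}\,j^{3/2-a}\psi_jH_j^2$.
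- On $I_0$ we have $|\Psi|+v|\Psi'|\le Cv^2\psi_0H_0^2/S$. For $v\ge v_r$, the measures of $[v,c_0]$ differ by at most $C\sqrt{\ell/\nu}\,v^{-a}$. So the integrals over $[v_r,c_0]$ differ by at most $C\sqrt{\ell/\nu}\,\psi_0H_0^2$.
- The interval $(0,v_r)$ contains no node and contributes at most $Cv_r^{2-2a}\psi_0H_0^2/S$.

Since $\sqrt{\ell/\nu}\le T^{-1/2-a}$, (5.2) bounds the first two contributions in total by $CT^{1-2a}X_k$. Since $v_r\le c_2^\alpha$, the third is absorbed by the negative term in (5.5) when $c_2$ is small. Combining (5.4) and (5.5) with $H_0\ge P(0)=1$, we obtain
$$X_k\ge c\,(1+\beta)\,T^{2a-1}/S.\tag{5.6}$$

*Step 5: the size of $S$.* By Cauchy interlacing, $\zeta_J^{(k+1)}\le s_{k+2-J}$. The choice $J=\lceil k/2\rceil$ gives $\tau_{k+1}/\beta\le Y:=C\ell^{2\alpha}$. On $\mathcal E$ we have $g_i^2\le C\ell$, and at most $\nu y^{-a}$ of the $y_i$ exceed $y$. So Lemma 3.1 yields
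$$\bar\sigma\big([0,1/(2t)]\big)\le C\ell\,Y^{1-a}(1+\beta Y).$$
The cell estimates of Step 1 give $\bar\sigma([0,y])\ge cy^{1-a}(1+\beta y)$ for $1\le y\le T^2$. Hence $\min\{1/t,T^2\}\le\ell^C$. We also have $1/t\le\min_j\xi_j\le y_k\le CT^2Y$. In either case $S\le\ell^C$. Together with (5.6), this proves both claims. ∎

**Theorem 5.1.** *Let $\gamma_i=i^{-\alpha}$ with $1/2<\alpha<1$, let $L=\lambda^{-1/(2\alpha)}$, and suppose that $L^2\le r\le L^\kappa$. Define*
$$\|v\|_W^2=\sum_{i\le r}w_i\,(u_i^\top L_MAv)^2,\qquad w_i=\frac1i+\frac1L.$$
*There are $L_0$ and $C$, depending only on $\alpha$ and $\kappa$, such that for $L\ge L_0$, with probability at least $1-1/L$,*
$$\min_{0\le k\le r}\|x_k-x\|_W^2\ \ge\ \frac{L^{(1-\alpha)/(1+\alpha)}}{(\log L)^C}\ \mathbb E\|x_\lambda-x\|_W^2.$$
*For the $r\times r$ problem $M=I$, $A=\operatorname{diag}(w_i^{-1/2})$, $N=\operatorname{diag}(w_i\gamma_i^2)$, the norm $\|\cdot\|_W$ is the Euclidean norm.*

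*Proof.* We have
$$\mathbb E\|x_\lambda-x\|_W^2=\sum_i\frac{w_is_i}{1+s_i}\le C\ell,\qquad\|x_k-x\|_W^2=\sum_iw_i\big(\epsilon_i-R_k(s_i)d_i\big)^2.$$
Put $\Lambda=L^{1/(1+2a)}$, so that $\Lambda^{2a-1}=L^{(1-\alpha)/(1+\alpha)}$. It suffices to show that $\|x_k-x\|_W^2\ge\ell^{-C}\Lambda^{2a-1}$ on $\mathcal E$ for all $k$. Let $k_1$ be the largest $k$ with $\nu\le c_2r$.

Suppose first that $1\le k\le k_1$. Since $\beta\ge c\ell^{-2\alpha}(\Lambda/k)^{2\alpha+2}$, Lemma 5.1 gives $X_k\ge\ell^{-C}\Lambda^{2a-1}$. The same bound holds for $k=0$, because the terms with $i\le C\ell$ already give $X_0\ge\ell^{-C}L^{2\alpha}$. For all these $k$ the claim follows from
$$\|x_k-x\|_W^2\ge\tfrac12X_k-\sum_i\epsilon_i^2/i\ge\tfrac12X_k-C\ell^2.$$

Now let $k>k_1$. At $k_1$ we have $\nu\asymp r$ and hence $\beta\asymp s_r$. So Lemma 5.1 gives $t_{k_1}s_r\ge\eta:=\ell^{-C}$. Nemirovskii's inequality [16], in the form of [10, Proposition 4.6 and Lemma 4.7], states that
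$$\sum_iR_j(s_i)^2d_i^2\le\sum_ie^{-t_js_i}d_i^2\qquad\text{for every }j.$$
By (5.1), $\sum_id_i^2\le r+C\ell r^\alpha$ and $\sum_i\epsilon_i^2\ge r-C\sqrt{r\ell}$. Since $t_k\ge t_{k_1}$, the triangle inequality gives
$$\Big(\sum_i(\epsilon_i-R_k(s_i)d_i)^2\Big)^{1/2}\ge\Big(\sum_i\epsilon_i^2\Big)^{1/2}-e^{-\eta/2}\Big(\sum_id_i^2\Big)^{1/2}\ge c\eta\sqrt r.$$
Thus $\|x_k-x\|_W^2\ge c\eta^2r/L\ge c\eta^2L$, which is enough.

In the diagonal problem, the generalized singular values are $A_{ii}N_{ii}^{1/2}=\gamma_i$, and $\sum_iw_i(Av)_i^2=\|v\|_2^2$. ∎

Since $\mathcal D\le CL$, Theorem 4.2(b) shows that the exponent in Theorem 5.1 is exact. The lower bound applies even to an oracle that knows $x$. By Theorem 4.3(a), the subspaces $\mathcal S_k$ still contain order-optimal solutions, so the loss is caused by the least squares projection onto them.

## 6 Conclusion

We have compared early-stopped gen-GKB iterates with the posterior mean in all directions at once. Among the spectra $\gamma_i=i^{-\alpha}$ with $\alpha>1/2$, a suitably stopped SPR iterate attains the posterior covariance up to a uniform constant exactly when $\alpha\ge1$. It also does so for exponentially decaying spectra. The LSMR iterates, which come from the same bidiagonalization, are order optimal in every seminorm throughout the range $\alpha>1/2$.

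The results assume exact arithmetic and a correctly specified Gaussian model, and the constants have not been optimized. The lower bound concerns a worst-case norm that depends on $\lambda$, and SPR may well be order optimal in a particular norm when $\alpha<1$. We have not determined whether the random index in Algorithm 3.1 can be replaced by a single deterministic choice among the SPR iterates.
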